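\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal S}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\OO}{\mathcal O}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{cited}{Theorem}

\title{Clustering piecewise stationary processes:\\ a linear-time algorithm and the exact conditions for consistency}
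\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collection of piecewise stationary ergodic time series is to be clustered according to the set of stationary distributions, or regimes, that each series visits. Khaleghi and Ryabko gave a consistent algorithm with roughly quadratic running time for the case where all segments have linear length and a lower bound on that length is supplied. They conjectured that such a bound is needed. We give a one-pass, linear-time algorithm that is consistent with any sublinear number of change points and with no condition on the lengths of individual segments. Besides the number of clusters, it needs only a bound on the ratio between the fractions of time that two series of one cluster spend in the same regime. We then determine exactly which prior knowledge about these fractions permits consistent clustering; the criterion is a separation condition in terms of Le Cam's deficiency. Finally, we prove the conjecture: the number of clusters alone does not suffice, even for three binary series with at most one change point each.
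\end{abstract}

\section{Introduction}
A long record of a user, a patient or a market typically passes through several modes of behaviour. When such records are grouped, it is natural to ask which modes each of them exhibits, regardless of their order and timing. If very little is known about the data, each mode can be modelled as an arbitrary stationary ergodic process, which we call a \emph{regime}. Frequencies then converge within a regime, but no rate of convergence is available.

When each series has a single regime, consistent clustering is possible given the number $m$ of clusters \cite{Ryabko:10clust,KRMP}, and impossible without it \cite{Ryabko:10discr}. Khaleghi and Ryabko \cite{KR} introduced the piecewise stationary problem, in which two series belong together exactly when they have the same set of regimes. Their main theorem concerns $N$ series of length at most $n$, each with a fixed number of segments of length at least about $\alpha n$. Given $m$ and some $\lambda\in(0,\alpha]$, their algorithm estimates the change points by the method of \cite{KR12}, compares the resulting segments, and is almost surely correct from some $n$ on. Its running time is $\OO(mN(n^2+\lambda^{-2}n)\operatorname{polylog}n)$. They note that, by \cite{KR16}, the exact numbers of change points can be supplied in place of $\lambda$, and they conjecture that $\lambda$ cannot simply be dropped. We are not aware of a later improvement of this theorem or of a resolution of the conjecture.

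We strengthen the theorem and find the limits of any such strengthening. The quantities that matter turn out to be the \emph{shares} $w_{ij}$, the fraction of time that series $i$ spends in regime $j$.

Our \emph{first result} (Theorem~\ref{thm:alg}) is an algorithm that never looks for change points. Distinct ergodic processes are mutually singular. Two finite mixtures of them therefore have the same components exactly when each dominates a positive multiple of the other, and domination can be checked on whole-sample frequencies. The algorithm is consistent as soon as $w_{i'j}\ge\lambda w_{ij}$ for all $i,i'$ in a common cluster. Every $\lambda$ that is admissible in \cite{KR} satisfies this condition. The number of change points may now be any $o(n)$, the segments and the shares may be arbitrarily small, and $o(n)$ observations may be arbitrary. The running time is $\OO(Nn+mN\sqrt n)$, whatever the value of $\lambda$.

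Our \emph{second result} (Theorem~\ref{thm:crit}) treats arbitrary prior knowledge about the shares. For any family of share matrices, we give a necessary and sufficient condition for a consistent clustering method to exist, both in the model of \cite{KR} and in the model with $o(n)$ change points. The two conditions differ. It follows that the proportional bound above is the weakest bound of the form $w_{i'j}\ge h(w_{ij})$, with $h$ non-decreasing, under which any method can succeed (Corollary~\ref{cor:h}).

Our \emph{third result} (Theorem~\ref{thm:conj}) proves the conjecture of \cite{KR} and locates the point at which clustering breaks down. Suppose that only $m$ is given. With at most one change point per series, consistency in probability is attainable but almost sure consistency is not. With at most two, neither is attainable. So an upper bound on the number of change points cannot replace the exact number.

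Several ingredients come from earlier work. Weighted sums of frequency differences, combined with farthest-point initialisation \cite{KKZ}, are the basis of \cite{Ryabko:10clust,KRMP,KR}. The comparison of stochastic matrices through randomisation is due to Blackwell \cite{Blackwell} and Le Cam \cite{LeCam}. Topological criteria for the existence of consistent tests appear in \cite{DP} for independent data and in \cite{Ryabko:12} for ergodic data. Misleading an estimator by rare long stretches of another process is a standard idea in impossibility proofs; see \cite{OW,Ryabko:10discr}. We implement it through the category theorem of Parthasarathy \cite{Partha}, which Gallo and Leonardi \cite{GL} used to show that certain functionals of an ergodic process cannot be estimated. Yao \cite{Yao} recently constructed a pair of ergodic hypotheses that can be tested in probability but not almost surely. Theorem~\ref{thm:conj} shows that a gap of this kind arises in the clustering problem.

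\section{Preliminaries}
We write $u..v$ for $\{u,\dots,v\}$ and $x_+$ for $\max\{x,0\}$. A process is a Borel probability measure on $\R^\N$. For $k\ge1$, let $Q_k$ be the finite partition of $\R$ into $(-\infty,-k)$, $[k,\infty)$ and the intervals $[a2^{-k},(a+1)2^{-k})\subset[-k,k)$, $a\in\mathbb Z$. Put
\[
\Delta_k:=\{B_1\times\dots\times B_k: B_1,\dots,B_k\in Q_k\}.
\]
We identify $B\in\Delta_k$ with the event $\{X_{1..k}\in B\}$. Then $\Delta_{k+1}$ refines $\Delta_k$, we have $|\Delta_{k+1}|\ge2|\Delta_k|$, and together these partitions generate the Borel sets.

The frequency of $B\in\Delta_k$ in a sequence $\y=Y_{1..\ell}$ is
\[
\nu(\y,B):=\frac1{\ell-k+1}\sum_{t=1}^{\ell-k+1}\mathbb I\{Y_{t..t+k-1}\in B\},
\]
with $\nu(\y,B):=0$ if $\ell<k$. A stationary process $\mu$ is ergodic if and only if $\nu(X_{1..\ell},B)\to\mu(B)$ holds $\mu$-almost surely for all such $B$; see \cite{Gray}.

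\begin{definition}[Distributional distance, cf.\ \cite{Gray}]
For processes $p,p'$ let
\[
d(p,p'):=\sum_{k\ge1}2^{-k}\sum_{B\in\Delta_k}|p(B)-p'(B)|.
\]
The same formula is used when an argument is an array of frequencies $\nu(\y,\cdot)$.
\end{definition}
The metric $d$ is bounded by $2$ and is convex in each argument. Convergence in $d$ is equivalent to convergence on each cell $B$.

All matrices below are \emph{stochastic}, meaning that their rows are probability vectors. They are compared in the norm $\|A\|:=\max_i\sum_j|a_{ij}|$.

\section{Problem formulation}\label{sec:prob}
\paragraph{Piecewise stationary ergodic samples.}
Fix the number $N$ of samples. The data $\T(n)=(\y_1,\dots,\y_N)$ depend on a size parameter $n$, and all limits are taken as $n\to\infty$.

\begin{definition}[Instance]
An \emph{instance} consists of distinct stationary ergodic processes $\mu_1,\dots,\mu_r$, the regimes, and of random samples $\T(n)$ with the following properties.
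\begin{enumerate}
\item The length $n_i$ of $\y_i$ is deterministic, $n_i\le n$, and $\liminf n_i/n>0$.
\item Each $\y_i$ is cut into $o(n)$ segments, and each segment carries a label in $0..r$. The cuts and labels are deterministic. A segment of length $\ell$ with label $j\ge1$ is distributed as $X_{1..\ell}$ under $\mu_j$. Segments with label $0$, called \emph{transitions}, are arbitrary.
\item For $j\in1..r$, the fraction of $\y_i$ with label $j$ tends to a limit $w_{ij}$. The $N\times r$ matrix $W=(w_{ij})$ is stochastic and has no zero column.
\end{enumerate}
Any matrix as in item~3, with any number of columns, is called a \emph{share matrix}.
\end{definition}
The dependence between segments, within a sample or across samples, is unrestricted. Item~3 implies that the transitions have total length $o(n)$. If $w_{ij}=0$, any segments of $\y_i$ with label $j$ are counted as transitions. Thus the set of regimes of $\y_i$ is $\{\mu_j:w_{ij}>0\}$.

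Almost sure statements require a link between different values of $n$. As in \cite{KR}, we obtain one by reading the samples off a fixed array.

\begin{definition}[Anchored and linear instances]
An instance is \emph{anchored} if all $\T(n)$ are defined on one probability space together with finitely many infinite sequences, called \emph{sources}, such that the following holds. Each source is distributed as one of the regimes, and the joint law of the sources is arbitrary. Each segment of $\T(n)$ with label $j\ge1$ is a block of consecutive terms of a source with law $\mu_j$, at a deterministic place among its first $n$ terms. For each $n$, the blocks used by any one sample do not overlap.

An anchored instance is \emph{linear} if it has no transitions and, for each $i$, there are constants $0=\theta_{i,0}<\dots<\theta_{i,\kappa_i+1}\le1$ such that the following holds. The $s$th segment of $\y_i$ occupies the positions $t$ with $t/n\in(\theta_{i,s-1},\theta_{i,s}]$, it is an initial block of a source reserved for $(i,s)$, and neighbouring segments have different regimes.
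\end{definition}
Linear instances form the model of \cite{KR}, with $\kappa_i\ge0$ change points in $\y_i$ and $\alpha=\min_{i,s}(\theta_{i,s}-\theta_{i,s-1})$. In that paper $\theta_{i,\kappa_i+1}<1$. This makes no difference, since one can halve every $\theta_{i,s}$ and double $n$. Anchored instances also include samples that switch $o(n)$ times between sources running in parallel, and samples that resume each source where they last left it.

\paragraph{Clustering problem.}
The \emph{ground truth} $\G(W)$ is the partition of $1..N$ in which $i$ and $i'$ lie together if and only if rows $i$ and $i'$ of $W$ have the same support, that is, $\y_i$ and $\y_{i'}$ have the same set of regimes. Its parts are the clusters. A \emph{clustering function} $f$ maps the samples measurably to a partition of $1..N$. It may depend on $n$ and on whatever prior knowledge is specified.

\begin{definition}[Consistency]
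A clustering function $f$ is \emph{weakly consistent} on an instance with share matrix $W$ if $\Pr(f(\T(n))=\G(W))\to1$. It is \emph{strongly consistent} on an anchored instance if, almost surely, $f(\T(n))=\G(W)$ for all large $n$.
\end{definition}
Strong consistency is the notion used in \cite{KR}.

\section{Main Results}
We first present the algorithm, then the criterion for consistency, and last the case where only the number of clusters is known. All proofs are in Section~\ref{sec:proofs}.

\begin{definition}[Domination gap]
For processes $p,p'$ and $\lambda\in(0,1]$ let
\[
D_\lambda(p,p'):=\sum_{k\ge1}2^{-k}\sum_{B\in\Delta_k}\Big[\big(\lambda p(B)-p'(B)\big)_++\big(\lambda p'(B)-p(B)\big)_+\Big].
\]
\end{definition}
For $\lambda=1$ this is the distributional distance. For $\lambda<1$ it is not a metric, and its zeros on mixtures of regimes are as follows.

\begin{proposition}\label{prop:gap}
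Let $\mu_1,\dots,\mu_r$ be distinct stationary ergodic processes, and let $p=\sum_ja_j\mu_j$ and $p'=\sum_ja'_j\mu_j$ for probability vectors $a,a'$. Then $D_\lambda(p,p')=0$ if and only if $a'_j\ge\lambda a_j$ and $a_j\ge\lambda a'_j$ for all $j$.
\end{proposition}

The relevant mixtures can be estimated without locating any segment.

\begin{proposition}[Whole-sample frequencies converge]\label{prop:freq}
For an instance with share matrix $W$, put $p_i:=\sum_jw_{ij}\mu_j$. Then $d(\nu(\y_i,\cdot),p_i)\to0$ in probability for each $i$. If the instance is anchored, the convergence is almost sure.
\end{proposition}

Algorithm~\ref{alg} computes a truncated empirical version of $D_\lambda$ and passes it to the farthest-point procedure of \cite{KKZ,Ryabko:10clust}. Ties are broken in favour of the smallest index.

\begin{algorithm}[ht]
\caption{Clustering by mutual domination}\label{alg}
\begin{algorithmic}[1]
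\State \textbf{INPUT}: samples $\y_1,\dots,\y_N$, number $m$ of clusters, $\lambda\in(0,1]$
\State $k_n\gets$ the largest $k$ with $|\Delta_k|\le\min_i\sqrt{n_i}$, or $1$ if there is none
\For{$i=1..N$}
\State $\widehat p_i(B)\gets\nu(\y_i,B)$ for all $B\in\Delta_{k_n}$
\State for $k=k_n-1,\dots,1$ and $B\in\Delta_k$: $\ \widehat p_i(B)\gets\sum_{B'\in\Delta_{k+1},\,B'\subset B}\widehat p_i(B')$
\EndFor
\State Let $\widehat D(i,i')$ denote $D_\lambda(\widehat p_i,\widehat p_{i'})$ with the outer sum restricted to $k\le k_n$
\State $c_1\gets1$
\For{$\ell=2..m$}
\State $c_\ell\gets\argmax_{i}\min_{s<\ell}\widehat D(i,c_s)$
\EndFor
\State \textbf{OUTPUT}: the partition that places each $i$ in cluster $\argmin_{\ell\in1..m}\widehat D(i,c_\ell)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Algorithm~\ref{alg} is consistent]\label{thm:alg}
Consider an instance with $m$ clusters, and let $\lambda\in(0,1]$ satisfy
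\begin{equation}\label{eq:bal}
w_{i'j}\ge\lambda w_{ij}\qquad\text{for all $j$ and all $i,i'$ in the same cluster.}
\end{equation}
Then Algorithm~\ref{alg} is weakly consistent, and it is strongly consistent if the instance is anchored. It reads the data once and performs $\OO(Nn+mN\sqrt n)$ operations, where arithmetic and rounding have unit cost.
\end{theorem}

In a linear instance every positive share is at least $\alpha$, so every $\lambda\in(0,\alpha]$ satisfies \eqref{eq:bal}. Theorem~\ref{thm:alg} therefore covers all cases of \cite[Theorem~1]{KR}, with the same input. Condition \eqref{eq:bal} is weaker even for linear instances. For example, if the samples of each cluster have equal shares, then $\lambda=1$ works however small $\alpha$ is.

To know $m$ and $\lambda$ is to know that $W$ lies in a certain family. We now consider an arbitrary family $\W$ of share matrices with $N$ rows. Neither the number of regimes nor the number of clusters need be constant on $\W$.

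\begin{definition}[Deficiency and separation]
For share matrices $W'$ and $W$ with $r'$ and $r$ columns, let
\[
\delta(W',W):=\min_K\|W'K-W\|,\qquad \delta_0(W',W):=\min_{\varphi:\,1..r'\to1..r}\|W'K_\varphi-W\|.
\]
Here $K$ ranges over the stochastic $r'\times r$ matrices, and $(K_\varphi)_{lj}:=\mathbb I\{\varphi(l)=j\}$. The family $\W$ is \emph{$\delta$-separated} if
\[
\inf\{\delta(W',W):W'\in\W,\ \G(W')\ne\G(W)\}>0\qquad\text{for every }W\in\W,
\]
where $\inf\emptyset=\infty$. It is \emph{$\delta_0$-separated} if the same holds for $\delta_0$.
\end{definition}
Up to normalisation, $\delta$ is Le Cam's deficiency \cite{LeCam} between the two matrices, viewed as statistical experiments with parameter set $1..N$. In $\delta_0$ the columns may only be merged, not split at random.

\begin{theorem}[Criterion for consistent clustering]\label{thm:crit}
Let $\W$ be any family of share matrices with $N$ rows, and consider the instances whose share matrix lies in $\W$.
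\begin{enumerate}
\item[(a)] If $\W$ is $\delta_0$-separated, some clustering function is strongly consistent on all linear instances. Otherwise, no clustering function is weakly consistent on all linear instances.
\item[(b)] If $\W$ is $\delta$-separated, some clustering function is weakly consistent on all instances and strongly consistent on all anchored ones. Otherwise, no clustering function is weakly consistent on all anchored instances.
\end{enumerate}
Both negative statements hold already for binary data and independent sources.
\end{theorem}

The two criteria are different. Let $\W$ consist of the $2\times2$ identity matrix $W'$ and the $2\times 2$ matrix $W$ with all entries $1/2$. This family is $\delta_0$-separated, but $\delta(W',W)=0$. If $W$ is replaced by the single column $(1,1)^\top$, then $\delta_0(W',W)=0$. We then recover the known impossibility of deciding whether two ergodic samples have the same law \cite{Ryabko:10discr}.

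The criterion shows that the form of \eqref{eq:bal} cannot be relaxed, for instance to $w_{i'j}\ge\lambda w_{ij}^{1+\epsilon}$.

\begin{corollary}[Optimality of condition \eqref{eq:bal}]\label{cor:h}
Let $2\le m<N$, and let $h:(0,1]\to[0,1]$ be non-decreasing with $h(x)\le x$. Let $\W_h$ consist of the share matrices with $m$ clusters such that $w_{i'j}\ge h(w_{ij})$ whenever $w_{ij}>0$ and $i,i'$ are in the same cluster. A clustering function that is weakly consistent on all linear instances with share matrix in $\W_h$ exists if and only if $\lambda:=\inf_xh(x)/x>0$. In that case Theorem~\ref{thm:alg} applies to all of $\W_h$ with this $\lambda$.
\end{corollary}

Taking $h=0$ already proves the conjecture of \cite{KR}. Our last result shows how few change points are needed for this.

\begin{theorem}[The number of clusters is not enough]\label{thm:conj}
Consider linear instances with $N$ samples and a known number $m$ of clusters.
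\begin{enumerate}
\item[(a)] For $N=3$ and $m=2$, no clustering function is weakly consistent on all instances with at most two change points per sample.
\item[(b)] For $N=3$ and $m=2$, no clustering function is strongly consistent on all instances with at most one change point per sample.
\item[(c)] For all $N$ and $m$, some clustering function is weakly consistent on all instances with at most one change point per sample.
\end{enumerate}
Statements (a) and (b) hold already for binary data, independent sources and exactly two regimes.
\end{theorem}
With no change points, strong consistency is attainable \cite{Ryabko:10clust}. The numbers of change points in (a) and (b) are therefore the smallest possible.

\section{Proofs}\label{sec:proofs}
We begin with the algorithm. We then prove the positive and the negative halves of Theorem~\ref{thm:crit}, and finish with Corollary~\ref{cor:h} and Theorem~\ref{thm:conj}. The first lemma is the usual finite form of the mutual singularity of ergodic processes.

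\begin{lemma}\label{lem:sing}
Let $\mu_1,\dots,\mu_r$ be distinct stationary ergodic processes and let $\epsilon>0$. For some $k$ there is a partition $A_1,\dots,A_r$ of $\R^\N$ into unions of cells of $\Delta_k$ such that $\mu_j(A_j)>1-\epsilon$ for all $j$. For every mixture $p=\sum_ja_j\mu_j$, this partition satisfies
\begin{equation}\label{eq:read}
\sum_j|p(A_j)-a_j|\le2\epsilon.
\end{equation}
\end{lemma}
\begin{proof}
Choose $u$ such that the vectors $(\mu_j(B))_{B\in\Delta_u}$, $j\in1..r$, are distinct. For $k\ge u$, let $A_j$ be the event that the $j$th of these vectors is the nearest one to $(\nu(X_{1..k},B))_{B\in\Delta_u}$, with ties going to the smallest index. This event is a union of cells of $\Delta_k$, and $\mu_j(A_j)\to1$ as $k\to\infty$ by ergodicity. Inequality \eqref{eq:read} then holds when $p$ is one of the $\mu_j$, and it extends to mixtures by convexity.
\end{proof}

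\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The inequalities between the weights give $p'\ge\lambda p$ and $p\ge\lambda p'$, so that $D_\lambda(p,p')=0$. Conversely, suppose that $D_\lambda(p,p')=0$. Then $p'(B)\ge\lambda p(B)$ for every cell $B$, and hence $p'(A_j)\ge\lambda p(A_j)$ for the sets of Lemma~\ref{lem:sing}. By \eqref{eq:read}, $a'_j+2\epsilon\ge\lambda(a_j-2\epsilon)$. Letting $\epsilon\to0$ gives $a'_j\ge\lambda a_j$. The other inequality is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:freq}]
It suffices to treat one cell $B\in\Delta_k$. Fix $b\in\N$. For a sequence $X$ with law $\mu_j$, put
\[
\xi_t:=\mathbb I\{X_{t..t+k-1}\in B\}-\mu_j(B),\qquad g_t:=\Big|\frac1b\sum_{s=0}^{b-1}\xi_{t+s}\Big|.
\]
Let $\gamma_b$ be the largest value of $\mathbb Eg_1$ over the $r$ regimes. By ergodicity and bounded convergence, $\gamma_b\to0$ as $b\to\infty$.

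Let $I$ be a finite interval of indices, and let $Z_I$ count the windows of length $k$ that lie inside $I$ and fall in $B$. Shifting $I$ by $s$ changes $\sum_{t\in I}\xi_t$ by at most $2s$. Averaging over $s\in0..b-1$, and discarding the fewer than $k$ windows that leave $I$, we obtain
\begin{equation}\label{eq:block}
\big|Z_I-|I|\mu_j(B)\big|\le\sum_{t\in I}g_t+b+k.
\end{equation}
Let $R_n$ be the sum of the left-hand sides of \eqref{eq:block} over the segments of $\y_i$ that are not transitions. Only $o(n)$ windows of $\y_i$ cross a cut or meet a transition, and the total length with label $j$ is $n_iw_{ij}+o(n)$. Hence
\[
n_i|\nu(\y_i,B)-p_i(B)|\le R_n+o(n),
\]
where the $o(n)$ term is deterministic. It remains to show that $R_n/n\to0$.

The expectation of the left-hand side of \eqref{eq:block} depends only on the law of the segment. As there are $o(n)$ segments, $\mathbb ER_n\le n\gamma_b+(b+k)\,o(n)$. Letting $n\to\infty$ and then $b\to\infty$ gives $\mathbb ER_n/n\to0$.

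Suppose now that the instance is anchored with $q$ sources, and write $g^{(a)}_t$ for $g_t$ computed on source $a$. The blocks used by $\y_i$ are disjoint and lie among the first $n$ terms, so
\[
R_n\le\sum_{a=1}^q\sum_{t=1}^ng_t^{(a)}+(b+k)\,o(n).
\]
Apply Birkhoff's theorem to each source. Almost surely, $\limsup R_n/n\le q\gamma_b$ for every $b$, and so $R_n/n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We have $k_n\to\infty$ and $k_n=\OO(\log n)$. For $B\in\Delta_k$ with $k\le k_n$, the number $\widehat p_i(B)$ is the frequency of $B$ among the first $n_i-k_n+1$ windows of $\y_i$. It therefore differs from $\nu(\y_i,B)$ by $\OO(k_n/n_i)$. The $k$th term of $D_\lambda$ is at most $2^{1-k}$, so Proposition~\ref{prop:freq} gives
\[
\widehat D(i,i')\to D_\lambda(p_i,p_{i'})\qquad\text{for all }i,i'.
\]
This convergence holds in probability, and almost surely in the anchored case.

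By Proposition~\ref{prop:gap} and \eqref{eq:bal}, the limit is zero when $i$ and $i'$ are in the same cluster. Otherwise the two rows of $W$ have different supports, and the limit is positive. Consider the event that every within-cluster value of $\widehat D$ is smaller than every between-cluster value. Its probability tends to one, and in the anchored case it almost surely holds for all large $n$. On this event each new centre is taken from a cluster that has no centre yet. Thus each of the $m$ clusters receives one centre, and every sample is assigned to the centre of its own cluster.

For the running time, encode a cell of $\Delta_{k_n}$ as an integer with $k_n$ digits in base $|Q_{k_n}|$. Reading an observation, updating the code of the current window and incrementing a counter take $\OO(1)$ operations. Since $\sum_{k\le k_n}|\Delta_k|=\OO(\sqrt n)$, line~5 costs $\OO(k_n\sqrt n)=\OO(n)$ per sample, and one value of $\widehat D$ costs $\OO(\sqrt n)$. Only the $mN$ values $\widehat D(i,c_\ell)$ are needed, and the minima over centres can be updated as each centre is added.
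\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}, positive statements]
Both parts use the same rule. To each instance we attach a \emph{profile} $\Pi$, a point of a metric space, together with a statistic $\widehat\Pi_n$ that converges to $\Pi$. For a partition $\G$, let $F_\G$ be the set of profiles of the instances under consideration whose ground truth is $\G$. The rule outputs a partition $\G$ that minimises the distance from $\widehat\Pi_n$ to $F_\G$, with ties broken in a fixed order. These distances are continuous in $\widehat\Pi_n$, so the rule is measurable.

For the true partition the distance tends to zero. There are finitely many partitions, so the rule is consistent, in the same sense in which $\widehat\Pi_n$ converges, provided that $\Pi$ is outside the closure of $F_{\G'}$ for every $\G'\ne\G(W)$. Suppose to the contrary that $\Pi$ lies in the closure of such a set $F_{\G'}$. Fix $\epsilon>0$, and take $A_1,\dots,A_r$ from Lemma~\ref{lem:sing}. Primes will refer to an instance with ground truth $\G'$ and share matrix $W'\in\W$.

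(b) Let $\Pi:=(p_i)_{i}$ and $\widehat\Pi_n:=(\nu(\y_i,\cdot))_i$, with the metric $\max_id$. Convergence is Proposition~\ref{prop:freq}. By our supposition, the primed instance can be chosen so that $\sum_j|p'_i(A_j)-p_i(A_j)|\le\epsilon$ for all $i$. The matrix $K_{lj}:=\mu'_l(A_j)$ is stochastic, and $(W'K)_{ij}=p'_i(A_j)$. By \eqref{eq:read}, $\delta(W',W)\le3\epsilon$. As $\epsilon$ is arbitrary, this contradicts $\delta$-separation.

(a) For a linear instance and $x\in(0,1]$, let $\sigma_i(x)$ be the label of the segment $s$ with $x\theta_{i,\kappa_i+1}\in(\theta_{i,s-1},\theta_{i,s}]$. Then $w_{ij}$ is the Lebesgue measure of $\{\sigma_i=j\}$. Enumerate as $J_1,J_2,\dots$ the non-empty intervals $(u,v]\subset(0,1]$ with rational endpoints. The profile is the family of processes
\[
p_{i,J}:=\frac1{|J|}\int_J\mu_{\sigma_i(x)}\,dx,\qquad i\in1..N,\quad J\in\{J_1,J_2,\dots\},
\]
with the metric $\max_i\sum_s2^{-s}d(p_{i,J_s},p'_{i,J_s})$. We estimate $p_{i,J}$ by the frequencies in the part of $\y_i$ with $t/n_i\in J$. That part is itself an anchored sample, so $\widehat\Pi_n\to\Pi$ almost surely by Proposition~\ref{prop:freq}.

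For each $i$, choose finitely many disjoint intervals from the enumeration, of total length at least $1-\epsilon$, on each of which $\sigma_i$ is constant. By our supposition, the primed instance can be chosen so that $p'_{i,J}(A_j)>1-2\epsilon$ for each chosen $J$, where $j$ is the value of $\sigma_i$ on $J$. Let $\varphi(l)$ be an index $j$ that maximises $\mu'_l(A_j)$. If $\varphi(l)\ne j$, then $1-\mu'_l(A_j)\ge1/2$. By Markov's inequality, $\varphi\circ\sigma'_i\ne\sigma_i$ on at most a fraction $4\epsilon$ of each chosen $J$. Hence $\varphi\circ\sigma_i'=\sigma_i$ outside a set of measure at most $5\epsilon$. Since $(W'K_\varphi)_{ij}$ is the measure of $\{\varphi\circ\sigma'_i=j\}$, we get $\delta_0(W',W)\le10\epsilon$. This contradicts $\delta_0$-separation.
\end{proof}

For the negative statements, let $\PP$ be the set of stationary $\{0,1\}$-valued processes. It is convex, and it is compact under $d$, which induces the weak topology on it. We use the following result.

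\begin{cited}[Parthasarathy \cite{Partha}]
The ergodic processes form a dense $G_\delta$ subset of $\PP$.
\end{cited}

Since $\PP$ has no isolated points, the set $\E_r$ of $r$-tuples of distinct ergodic processes is a dense $G_\delta$ subset of $\PP^r$.

Given a share matrix $W$, put $I_{ij}:=(\sum_{s<j}w_{is},\sum_{s\le j}w_{is}]$. In the \emph{standard layout} of $W$, every sample has length $n$, and the positions $t$ of $\y_i$ with $t/n\in I_{ij}$ form one segment with label $j$. For $\bmu=(\mu_1,\dots,\mu_r)\in\PP^r$, take independent sources, one with law $\mu_j$ for each pair $(i,j)$ with $w_{ij}>0$, and fill these segments with their initial blocks. Denote the resulting probability by $P_{\bmu}$. For $\bmu\in\E_r$ this is a linear instance with share matrix $W$, which we call a \emph{standard instance}. The next lemma extends a guarantee on standard instances to tuples that need not be ergodic.

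\begin{lemma}\label{lem:baire}
Let $f$ be weakly consistent on all standard instances with share matrix $W$, and let $\eta>0$. There are a non-empty open set $U\subset\PP^r$ and an integer $n_0$ such that
\[
P_{\bmu}\big(f(\T(n))\ne\G(W)\big)\le\eta\qquad\text{for all }\bmu\in U,\ n\ge n_0.
\]
If $f$ is strongly consistent on these instances, then $U$ and $n_0$ can be chosen so that
\[
P_{\bmu}\big(f(\T(n))\ne\G(W)\text{ for some }n\ge n_0\big)\le\eta\qquad\text{for all }\bmu\in U.
\]
\end{lemma}
\begin{proof}
The probability of an event that depends on finitely many terms of the sources is continuous in $\bmu$. The event in the second display is an increasing union of such events. In either case, therefore, the set of $\bmu\in\PP^r$ that satisfy the required bound with a given $n_0$ is closed. By consistency, these countably many closed sets cover the dense $G_\delta$ set $\E_r$. By Baire's theorem, one of them has non-empty interior.
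\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(a), negative statement]
Suppose that $\delta_0$-separation fails at $W\in\W$, and that $f$ is weakly consistent on the linear instances in question. We will find a tuple in the set $U$ of Lemma~\ref{lem:baire} under which, with probability bounded below, the data look exactly like those of an instance with another ground truth.

\emph{Step 1: parameters.}
Apply Lemma~\ref{lem:baire} with $\eta:=N^{-Nr}/4$, and fix $\bmu\in U$. Let $w_*$ be the smallest positive entry of $W$. Choose $0<\epsilon\le w_*/(4Nr)$ so small that $U$ contains every tuple whose coordinates are within $4\epsilon/w_*$ of those of $\bmu$. Choose $W'\in\W$, with $r'$ columns, and a map $\varphi$ such that $\G(W')\ne\G(W)$ and $\|W'K_\varphi-W\|\le\epsilon$. By density, there is $(\mu'_1,\dots,\mu'_{r'})\in\E_{r'}$ with $d(\mu'_l,\mu_{\varphi(l)})\le\epsilon$ for all $l$.

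For each $i$ there is a distribution $\pi_i$ on pairs $(j,l)$ whose marginals are the $i$th rows of $W$ and $W'$, and for which
\begin{equation}\label{eq:couple}
\pi_i\{(j,l):\varphi(l)\ne j\}\le\epsilon.
\end{equation}
To obtain it, draw $l$ from the $i$th row of $W'$ and couple $j$ maximally with $\varphi(l)$.

\emph{Step 2: a random instance with share matrix $W'$.}
For each $(i,j)$ with $w_{ij}>0$, tile $\R$ periodically, with period $w_{ij}$, by left-open, right-closed intervals. A period consists of one tile with label $l$ and length $\pi_i(j,l)$ for each $l$ with $\pi_i(j,l)>0$. If there is only one such $l$, use all of $\R$ as a single tile instead. Translate the tiling by a uniform random amount in $[0,w_{ij})$, independently for different $(i,j)$.

Intersecting tiling $(i,j)$ with $I_{ij}$, for each $j$, cuts $(0,1]$ into finitely many labelled pieces. Since $I_{ij}$ is exactly one period long, the pieces with label $l$ have total length $\sum_j\pi_i(j,l)=w'_{il}$. Give each piece its own independent source with law $\mu'_l$, where $l$ is its label. Use an initial block of that source to fill the positions $t$ of $\y_i$ for which $t/n$ lies in the piece. Let $M_n$ be the law of the resulting $N$ samples of length $n$, averaged over the translations.

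For fixed translations, this construction is a linear instance with share matrix $W'$, provided that neighbouring pieces have different labels. Inside each $I_{ij}$ they do. They also do at the boundaries between these intervals if, for every $(i,j)$, the first and the last piece of $I_{ij}$ have labels in $\varphi^{-1}(j)$. Each of these end pieces has label $l$ with probability $\pi_i(j,l)/w_{ij}$. By \eqref{eq:couple}, the proviso fails with probability at most $2Nr\epsilon/w_*\le1/2$. Consistency of $f$ and Fatou's lemma now give
\begin{equation}\label{eq:half}
\liminf_{n\to\infty}M_n\big(f=\G(W')\big)\ge1/2.
\end{equation}

\emph{Step 3: the same data from stationary sources.}
Fix $n$ and $(i,j)$. Group all integers $t$ according to the tile of the random tiling $(i,j)$ that contains $t/n$. Fill the groups independently, using $\mu'_l$ for a tile with label $l$. Call the law of the resulting sequence $\rho^n_{ij}$. The law of the tiling is invariant under translation by $1/n$, and each $\mu'_l$ is stationary, so $\rho^n_{ij}\in\PP$.

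Under $M_n$, the part of $\y_i$ with $t/n\in I_{ij}$ is distributed as a block of $\rho^n_{ij}$ of the same length, and the parts for different $(i,j)$ are independent. Let $\mu^n_j$ be the average of $\rho^n_{ij}$ over those $i$ with $w_{ij}>0$, and put $\bmu^n:=(\mu^n_1,\dots,\mu^n_r)$. Then $\mu^n_j\ge\rho^n_{ij}/N$ as measures. There are at most $Nr$ independent sources, so
\begin{equation}\label{eq:dom}
P_{\bmu^n}\big(f(\T(n))=\G(W')\big)\ge N^{-Nr}M_n\big(f=\G(W')\big).
\end{equation}

As $n\to\infty$, a window of fixed length lies in a single group with probability tending to one. Hence
\[
\rho^n_{ij}\to\sum_l\frac{\pi_i(j,l)}{w_{ij}}\,\mu'_l.
\]
By \eqref{eq:couple} and the convexity of $d$, this limit is within $\epsilon+2\epsilon/w_*\le3\epsilon/w_*$ of $\mu_j$. Thus $\bmu^n\in U$ for large $n$, and the left-hand side of \eqref{eq:dom} is eventually at most $\eta$. By \eqref{eq:half}, the right-hand side has lower limit at least $2\eta$, a contradiction.
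\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(b), negative statement]
Suppose that $\delta$-separation fails at $W\in\W$, and that $f$ is weakly consistent on the anchored instances in question. Add to $W$ a zero column with index $0$, and fix distinct numbers $q_0,\dots,q_r\in(0,1)$. For an $N\times n$ array $s$ with entries in $0..r$, let $P^s$ be the law of samples whose terms $Y_{i,t}$ are independent Bernoulli variables with means $q_{s_{i,t}}$. Call $s$ \emph{$k$-regular} if $n\ge k$, each row of $s$ has at most $n/k$ constant runs, and the matrix of row-wise label frequencies is within $1/k$ of $W$.

We claim that, for some $k$,
\begin{equation}\label{eq:reg}
P^s\big(f=\G(W)\big)\ge1/2\qquad\text{for all $k$-regular }s.
\end{equation}
If not, pick a $k$-regular violating array for each $k$, and pass to a subsequence with strictly increasing lengths. At all other lengths use the standard layout of $W$. Take independent i.i.d.\ Bernoulli$(q_j)$ sequences $X^{(i,j)}$, and set $Y_{i,t}:=X^{(i,s_{i,t})}_t$. Count as transitions the runs in row $i$ whose label $j$ has $w_{ij}=0$. This is an anchored instance with share matrix $W$ on which $f$ is not weakly consistent. The claim follows.

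Fix $k$ as in \eqref{eq:reg}. Choose $W'\in\W$ and a stochastic matrix $K$, with columns indexed by $0..r$, such that $\G(W')\ne\G(W)$ and $\|W'K-W\|<1/k$. After a small perturbation of $K$, we may assume that the numbers $\sum_jK_{lj}q_j$ are distinct for different $l$.

Define $\mu'_l$ as follows. Cut time into blocks of length $2k$ with a uniformly random phase. Give the blocks independent hidden labels drawn from the $l$th row of $K$. In a block with hidden label $j$, draw independent Bernoulli$(q_j)$ variables. The process $\mu'_l$ is stationary. By the law of large numbers, its frequencies converge almost surely to constants that do not depend on the phase, so it is ergodic. The $\mu'_l$ are distinct because their means are.

Consider the standard instance with share matrix $W'$ and these regimes. Given the array $s$ of hidden labels, the data have law $P^s$. Each row of $s$ has at most $n/(2k)+\OO(1)$ runs, and the label frequencies converge to $W'K$ by the law of large numbers. So $s$ is $k$-regular with probability tending to one. By \eqref{eq:reg}, the probability that $f$ outputs $\G(W)$ on this instance has lower limit at least $1/2$. Its ground truth is $\G(W')\ne\G(W)$, a contradiction.
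\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:h}]
If $\lambda>0$, every matrix in $\W_h$ satisfies \eqref{eq:bal}. Suppose that $\lambda=0$, and first let $N=3$ and $m=2$. Given $\epsilon\in(0,1)$, choose $x$ with $h(x)\le\epsilon x/2$. Put $L:=\lceil1/((1+\epsilon)x)\rceil$ and $z:=1/((1+\epsilon)L)$. Then $x/2\le z\le x$, so $h(\epsilon z)\le h(z)\le h(x)\le\epsilon z$. Consider
\[
W=\begin{pmatrix}1&0\\1&0\\0&1\end{pmatrix},\qquad
W'=\begin{pmatrix}1&0&\cdots&0&0&\cdots&0\\0&z&\cdots&z&\epsilon z&\cdots&\epsilon z\\0&\epsilon z&\cdots&\epsilon z&z&\cdots&z\end{pmatrix},
\]
where each of the two groups of equal columns in $W'$ has $L$ members. Both matrices lie in $\W_h$, and their ground truths differ. Merging the first $L+1$ columns of $W'$, and merging the last $L$, shows that $\delta_0(W',W)\le2\epsilon$. Hence $\W_h$ is not $\delta_0$-separated, and Theorem~\ref{thm:crit}(a) applies. For general $m<N$, append to both matrices $N-m-1$ copies of the first row, and $m-2$ rows each supported on a new column of its own.
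\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
For $a\in(0,1/2)$ let
\[
W=\begin{pmatrix}1&0\\1&0\\1/2&1/2\end{pmatrix},\qquad
W_a=\begin{pmatrix}1&0\\1-a&a\\1/2&1/2\end{pmatrix}.
\]
Their ground truths are $\G:=\{\{1,2\},\{3\}\}$ and $\G':=\{\{1\},\{2,3\}\}$, respectively.

(a) Run the proof of the negative statement of Theorem~\ref{thm:crit}(a) with this $W$, with $W'=W_{\epsilon/2}$ and with $\varphi$ the identity. Take $\pi_1$ and $\pi_3$ concentrated on the diagonal. That proof uses consistency only on the standard instances of $W$ and on the instances built in Step~2. In all of these, $\y_1$ has no change point, $\y_3$ has one, and $\y_2$ has at most two.

(b) Suppose that $f$ is strongly consistent on the standard instances of $W$ and of all $W_a$. These have at most one change point per sample. Take $U$ and $n_0$ from the second part of Lemma~\ref{lem:baire}, applied to $W$ with $\eta=1/100$. Fix $(\mu_1,\mu_2)\in U\cap\E_2$, and fix $a$ so small that $(\mu,\mu_2)\in U$ whenever $\mu\in\PP$ and $d(\mu,\mu_1)\le5a$. Let $P'$ be the law of the standard instance of $W_a$ with regimes $\mu_1,\mu_2$. There is $n'\ge n_0$ such that $P'(f(\T(n))=\G')\ge1/2$ for all $n\ge n'$.

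For even $T\ge2n'$, let $\rho_T\in\PP$ be the law of a concatenation of independent blocks with a uniformly random phase, where the blocks alternate between length $T$ with law $\mu_1$ and length $\lceil2aT\rceil$ with law $\mu_2$. As $T\to\infty$ we have $\rho_T\to(\mu_1+2a\mu_2)/(1+2a)$, and this limit is within $4a$ of $\mu_1$. Fix $T$ so large that
\[
\widetilde\bmu:=\big(\tfrac12(\mu_1+\rho_T),\ \mu_2\big)\in U.
\]
The standard layout of $W$ has three sources with label $1$ and one with label $2$. Let $\widetilde P$ be the law under which they are independent, the source of $\y_2$ has law $\rho_T$, and the others have law $\mu_1$ or $\mu_2$ according to their labels. Then $P_{\widetilde\bmu}\ge\widetilde P/8$.

For an integer $s\in(T/2,T]$, let $E_s$ be the event that the source of $\y_2$ starts inside a $\mu_1$-block that ends at position $s$. These events are determined by the phase. They are disjoint, and each has probability $1/(T+\lceil2aT\rceil)\ge1/(2T)$. Put $n(s):=\lceil s/(1-a)\rceil$. Then
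\[
n(s)\ge n',\qquad\lfloor(1-a)n(s)\rfloor=s,\qquad n(s)-s\le\lceil2aT\rceil.
\]
Consequently, under $\widetilde P$ and given $E_s$, the data $\T(n(s))$ have exactly the law that they have under $P'$. Summing over the $T/2$ values of $s$ gives
\[
P_{\widetilde\bmu}\big(f(\T(n))\ne\G\text{ for some }n\ge n_0\big)\ge\frac18\cdot\frac T2\cdot\frac1{2T}\cdot\frac12=\frac1{64}>\eta,
\]
a contradiction.

(c) Replace each $\y_i$ by the concatenation of its first and last $\lfloor\sqrt{n_i}\rfloor$ terms, and run Algorithm~\ref{alg} with $\lambda=1$. For large $n$, the two retained blocks lie in the first and the last segment of $\y_i$. By stationarity and ergodicity, the frequencies of the shortened sample converge in probability to the equal-weight mixture of the first and the last regime of $\y_i$. With at most one change point, $\y_i$ has no other regime. By Proposition~\ref{prop:gap}, $D_1$ vanishes on two of these mixtures exactly when the two samples have the same set of regimes. The proof of Theorem~\ref{thm:alg} now gives weak consistency.
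\end{proof}

\section{Conclusion}
Piecewise stationary ergodic time series can be clustered by their sets of regimes in one pass and without segmentation. The prior knowledge that this requires concerns the time spent in each regime, rather than the spacing of the change points.

\paragraph{Necessity of the conditions.}
Neither input of Algorithm~\ref{alg} can be removed. For $m$ this follows from \cite{Ryabko:10discr}, and for $\lambda$ from Theorem~\ref{thm:conj}. Corollary~\ref{cor:h} shows that the proportional form of \eqref{eq:bal} is also forced. The negative statement of Theorem~\ref{thm:crit}(b) makes use of the $o(n)$ transition observations that our general model allows. All other negative results hold within the model of \cite{KR}.

\paragraph{Extensions and generalizations.}
Theorem~\ref{thm:crit} covers all prior knowledge that can be expressed through the shares. Knowledge about the number or the order of the segments is of another kind. Theorem~\ref{thm:conj} shows that a criterion for it would have to distinguish weak from strong consistency, and we do not give one. Also, the rule that proves the positive half of Theorem~\ref{thm:crit} is not claimed to be efficient. It would be useful to find other natural separated families with fast algorithms.

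\paragraph{Finite-time guarantees.}
Our results are asymptotic, because ergodicity alone gives no rate for frequencies. Algorithm~\ref{alg} depends on the data only through whole-sample frequencies, so it is a natural starting point for a finite-sample analysis under mixing conditions.

\end{document}
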